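# Linear Codes Are Complete for Hard Robust Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degwekar, Nakkiran and Vaikuntanathan studied the task of telling a binary linear code from its shift by the all-ones vector. Both distributions can be learned exactly. Yet under Learning Parity with Noise (LPN) in the public-key regime, a robust classifier exists and cannot be learned. Their classifier tolerates $O(\sqrt m)$ of the $m$ bits being flipped. They also observed that tasks of this kind resemble public-key encryption.

We show that the resemblance is an equivalence. *Every* public-key encryption scheme yields such a code, with a secret classifier that tolerates any $(1/4-\varepsilon)m$ flips and a public attack that defeats every efficient learner with $m^{1-\Omega(1)}$ flips. The radius is optimal, and the scheme needs no algebraic structure.

The same construction needs only one-way functions if no efficient robust classifier is required to exist, or if the attacker may hold a secret. Finally, we show that one-way functions do not suffice for a public attacker in a black-box way, even if unbounded time is spent choosing the task.

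## 1 Introduction

A classification task is a pair of distributions $D_0,D_1$. A classifier is robust if it still recognizes a sample of $D_b$ after an adversary has perturbed it. Bubeck, Lee, Price and Razenshteyn [BPR18, BLPR18] showed that the obstacle to robustness can be purely computational. Degwekar, Nakkiran and Vaikuntanathan [DNV19], henceforth DNV, examined two forms of this obstacle.

- **World 2.** Robust classifiers exist, but none is efficient.
- **World 4.** An efficient robust classifier exists, but cannot be learned efficiently.

DNV give two kinds of examples. The first kind uses general assumptions, such as one-way functions. Its samples contain an encoded hard problem and a fragile copy of the label. The hardness is already in the clean data, and the attacker only removes a shortcut.

The second kind is a *linear task*:
$$D_0=\text{uniform on }C,\qquad D_1=\text{uniform on }C+\mathbf 1,$$
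for a linear code $C\subseteq\mathbb F_2^m$. Gaussian elimination learns these distributions completely, so all the hardness comes from the perturbation. DNV regard this as the more natural example, and they pay for it twice. They need specific assumptions: low-noise LPN for World 4, and LPN with preprocessing for World 2. And their efficient classifier tolerates only $O(\sqrt m)$ errors.

Their win-win argument says that a natural hard task would give us cryptography. This leaves open how much a natural hard task really demands. Linear tasks look far more special than general encryption. A noisy codeword is determined, up to fresh randomness, by a linear function of a sparse vector, and the secret key must cope with *every* sparse vector. It is not clear that factoring, for example, can produce such an object.

We show that the linear structure demands nothing extra, and neither does the optimal radius.

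## 2 Our Results

### 2.1 An equivalence (World 4)

**Theorem 1 (Informal).** *Public-key encryption exists if and only if one can efficiently sample a linear task together with a classifier such that:*

1. *the classifier is efficient and tolerates every perturbation of $(1/4-\varepsilon)m$ bits;*
2. *one efficient attacker, with only sample access to the task, flips $m^{1-\Omega(1)}$ bits and reduces every efficiently learned classifier to chance.*

*The equivalence also holds when both key generation and task sampling may take unbounded time.*

The second version characterizes the weak form of public-key encryption that DNV point to. Instantiating the first with Rabin encryption gives a linear task in which the factorization of an integer removes a constant fraction of adversarial errors.

The constant $1/4$ cannot be improved for a hard task. A coordinate that vanishes on all of $C$ is a copy of the label, and on the other coordinates a random word of $C+\mathbf 1$ has average relative weight $1/2$. So a radius beyond $(1/4+\varepsilon)m$ forces $\Omega(m)$ copies of the label, and their majority survives $o(m)$ flips.

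### 2.2 Linear tasks from one-way functions

**Theorem 2 (Informal).** *If one-way functions exist, then with the same parameters there are:*

1. *linear tasks in World 2;*
2. *linear tasks in World 4 whose attacker holds a secret.*

The first item removes the need for LPN with preprocessing. The second shows that learnable distributions alone do not force a public-key assumption. It is the public attacker that does.

### 2.3 A barrier for public attackers

A task supplied by nature need not be efficiently samplable together with its classifier. One might hope that this freedom brings public attackers within reach of one-way functions.

**Theorem 3 (Informal).** *Relative to a random oracle, every public-key encryption scheme can be broken with polynomially many queries, even if its key generation reads the entire oracle.*

### 2.4 What we do not prove

Our attacker's noise is efficiently samplable and independent of the sample, but it is structured. DNV's noise is uniformly random of a given weight, and we do not obtain hardness for that distribution. We keep $C$ far from $C+\mathbf 1$, but do not bound the minimum distance of $C$. So this is not a security proof for the McEliece cryptosystem [McE78] with its usual errors. The polynomials involved are very large. DNV's questions about the Blum–Blum–Shub generator itself remain open.

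### 2.5 Related work

**Code-based encryption.** DNV's linear task follows Alekhnovich [Ale03] and rests on LPN. We know of no earlier construction from general public-key encryption. Pseudorandom codes have no black-box construction from generic primitives [GGW25]. There is no conflict: our words are not pseudorandom, and we use the encryption circuit.

**Hardness of decoding.** Our base code adapts the power-sum tables behind the polynomial-factor hardness of the closest vector problem [OAI26], and its refinement by Song (see [Gao26]). Splitting a table by local assignments and reconstructing algebraic roots from Hankel matrices both come from that work. See [KL26, SVP26] for further worst-case results.

Such a reduction shows that a light vector *yields* a witness. We also need to simulate the perturbed sample from a ciphertext alone, and to *decode* every light error with only a decryption key. That decoder, in Section 6, is our main technical contribution.

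**Other tools.** The decoder uses interpolation in the style of Berlekamp–Welch and Sudan [Sud97]. Section 7 is a variant of distance amplification [ABNNR92, GI01], and would also enlarge the radius of an LPN-based task. Theorem 3 combines the attack of Impagliazzo and Rudich [IR89] with the presampling idea of Unruh [Unr07].

## 3 Our Techniques

**A computation as a sparse error.** Interpolate the wire values of an encryption by a polynomial. Its graph is a sparse set of points in a plane. We store one copy of the graph for each gate, in a table indexed by the values on that gate. Linear checks on power sums force any light collection of tables to be, essentially, a sum of a few valid computations.

Two linear maps read off a computation's ciphertext and its plaintext. The code consists of the tables on which the first map vanishes, and the second map hides the label. Adding a computation to a random codeword therefore masks the label with an encrypted bit, and reveals nothing else.

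**Decoding without finding the error.** An adversary can add several computations, fragments of others, and arbitrary points. The decoder cannot find this error, since it contains encryption randomness that even the secret key need not reveal.

We solve a linear system for a bivariate error locator, which may miss part of the error. The key step shows that *whatever it misses is a sum of complete, valid computations*. A second linear system removes the located part. We then list-recover the ciphertexts of the remaining computations and decrypt them.

**The radius.** The base code corrects errors polynomially heavier than one computation. Spreading its coordinates over pairwise independent blocks scales the correctable weight up to $(1/4-\varepsilon)m$, and preserves this gap.

## 4 Definitions

Weights and distances are Hamming. From $m+\lambda$ samples of $D_0$, Gaussian elimination recovers $C$ except with probability $2^{-\lambda}$. This gives a non-robust classifier, an exact generator and an exact density evaluator.

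**Definition 4.** A *linear family* is an algorithm that, on input $1^\lambda$, outputs a code $C\subseteq\mathbb F_2^m$ and a circuit $\mathsf R$, both of size $\mathrm{poly}(\lambda)$.

- It is *efficient* if it runs in polynomial time.
- It is *$\delta$-robust* if, except with negligible probability, $\mathsf R$ outputs $b$ on every word within $\delta m$ of $C+b\mathbf 1$, for both $b$.
- It is *hard at weight $w$* if some probabilistic polynomial-time $\mathsf P^{D_0,D_1}$ changes at most $w$ bits of its input and has the following property. For every polynomial-time learner with sample access, the learned classifier outputs $b$ on $\mathsf P(x)$ with probability at most $1/2+\mathrm{negl}(\lambda)$. Here $b$ is uniform, $x\gets D_b$, and the probability is over the whole experiment.

The last item is DNV's definition of hardness.

Public-key encryption means semantically secure bit encryption in which, for all but a negligible fraction of key pairs, decryption never errs. Any ordinary scheme with negligible error can be put in this form [DNR04].

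Theorems 1 and 2 follow from one unconditional statement.

**Theorem 5 (Compiler).** *Fix $0<\varepsilon<1/4$. Given a Boolean circuit $\Phi(a,\rho)$, where $a$ is one bit, one can construct in deterministic polynomial time a linear code $C\subseteq\mathbb F_2^m$ and algorithms $\mathsf{Noise},\mathsf{Sim},\mathsf{Reduce}$. The length $m$ depends only on $\varepsilon$ and the size of $\Phi$. The algorithms run in polynomial time and satisfy the following.*

1. *(Light noise.) $\mathsf{Noise}(a,\rho)$ has weight at most $m^{1-1/400}$.*
2. *(Simulation.) Fix any $a,\rho,b$, and let $x$ be uniform in $C+b\mathbf 1$. Then $x+\mathsf{Noise}(a,\rho)$ is distributed exactly as $\mathsf{Sim}(\Phi(a,\rho),a\oplus b)$.*
3. *(Decoding.) Suppose a function $\mathsf{Dec}$ satisfies $\mathsf{Dec}(\Phi(a,\rho))=a$ for all $a,\rho$. On any word within $(1/4-\varepsilon)m$ of $C+b\mathbf 1$, $\mathsf{Reduce}$ outputs a bit $b_0$ and a list of strings $c_i$ in the range of $\Phi$, such that*
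$$b=b_0\oplus\bigoplus_i\mathsf{Dec}(c_i).$$

## 5 The Base Code

### 5.1 Construction

Let $\Phi$ have $n$ wires, including its inputs, and gates of fan-in at most two. Wire 1 carries $a$. By adding dummy gates, assume that every wire belongs to a gate and that $n$ exceeds a sufficiently large constant depending on $\varepsilon$. A *computation* is an assignment $z\in\{0,1\}^n$ that satisfies all gates. Write $c(z)$ for its output.

**Parameters.** Let $N$ be a power of two with $n^{28}\le N<2n^{28}$, and put
$$d=n-1,\qquad K=n^2,\qquad L=n^8,\qquad J=\lfloor N/n^2\rfloor,\qquad R=KN/10.$$
Let $F$ be the field of size $2N$, let $E=F(\omega)$ be its quadratic extension, and let $\bar E$ be an algebraic closure. Define $\pi:E\to F$ by $\pi(f+\omega f')=f'$. Choose distinct $s_1,\dots,s_n\in F$ and a set $P\subset F$ of $N$ other points.

Put $\theta_i=\omega$ if wire $i$ is an output, and $\theta_i=1$ otherwise. Let $g_z\in E[X]$ have degree at most $d$ and satisfy $g_z(s_i)=\theta_iz_i$. Applying $\pi$ to its coefficients gives a polynomial $h_{c(z)}\in F[X]$. This polynomial depends only on $c(z)$, and determines it.

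**Tables.** Each gate gives a *constraint* $\sigma$: a set of at most three wires with at most four allowed assignments. We add two more constraints. One is the empty set, with its one assignment. The other is $\{1\}$, with both assignments.

A *table* is a pair $t=(\sigma,\beta)$ with $\beta$ allowed by $\sigma$. There are at most $4n$ tables. Write $0$ for the table of the empty constraint, and $*$ for $(\{1\},1)$.

For $t=(\sigma,\beta)$, let $Z_t=\prod_{i\in\sigma}(X-s_i)$. Let $I_t$ be the polynomial of degree less than $|\sigma|$ with $I_t(s_i)=\theta_i\beta_i$ for $i\in\sigma$. In particular $Z_0=1$ and $I_0=0$. The *local coordinate* of table $t$ is
$$\ell_t(p,w)=\frac{w-I_t(p)}{Z_t(p)}.$$

**Words.** A *word* $u$ assigns a set $u_{t,p}\subseteq E$ to each table $t$ and each *fiber* $p\in P$. We view it as a binary vector, so addition is symmetric difference. A *generalized word* may use finite subsets of $\bar E$, and may be defined on only some fibers. The *mismatch* of $u$ at a constraint $\sigma$ is
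$$\partial_\sigma(u)_p=u_{0,p}+\sum_\beta u_{(\sigma,\beta),p}.$$

Let $W$ be the $\mathbb F_2$-linear space of words that satisfy:

- **(W1)** For every $t$ and $0\le j\le 2J$, the function $p\mapsto\sum_{w\in u_{t,p}}\ell_t(p,w)^j$ agrees with a polynomial in $E[X]$ of degree at most $jd$. Here $0^0=1$.
- **(W2)** All mismatches are empty.

Define two linear maps on $W$:
$$\mathrm{name}(u)_p=\sum_{w\in u_{0,p}}\{\pi(w)\}\subseteq F,\qquad \mathrm{label}(u)=|u_{*,p}|\bmod 2.$$
The label does not depend on $p$, by (W1) with $j=0$. Let $W_0\subseteq W$ be the kernel of $\mathrm{name}$.

For a computation $z$, let $[z]$ be the word with $[z]_{(\sigma,\beta),p}=\{g_z(p)\}$ if $z|_\sigma=\beta$, and with all other sets empty. When $z|_\sigma=\beta$, the quotient $(g_z-I_t)/Z_t$ is a polynomial of degree at most $d$. Hence $[z]\in W$, and
$$\mathrm{wt}([z])\le 2nN,\qquad \mathrm{name}([z])_p=\{h_{c(z)}(p)\},\qquad \mathrm{label}([z])=z_1.\tag{1}$$

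### 5.2 Light words are sums of computations

For a pair $(\kappa,D)$ with $\kappa\ge1$, put $B=\kappa(D+2\kappa d)$. Call the pair *admissible* if
$$J\ge2\kappa(B+1)\qquad\text{and}\qquad 4nB+D+Jd\le N/40.$$
Set $D_0=\lfloor R/L\rfloor$ and $D_1=D_0+L(d+3)$. We use two pairs, both admissible for large $n$:

- $(K,D_1)$, for which $D_1\le N/(9n^6)$ and $B\le N/(8n^4)$;
- $(2L,0)$, for which $B\le 8n^{17}$.

Call $A=Y^k+A_1Y^{k-1}+\dots+A_k$ *bounded* if each $A_i$ lies in $E[X]$ and has degree at most $id$. Equivalently, its weighted degree is $kd$ when $X$ has weight 1 and $Y$ has weight $d$. By Gauss's lemma and additivity of degrees, monic factors of a bounded polynomial over $E(X)$ are bounded.

**Lemma 6.** *Let $(\kappa,D)$ be admissible and let $G\subseteq P$ have at least $N/2$ points. For $p\in G$, let $S_p\subset\bar E$ have at most $\kappa$ elements, with nonzero weights $\gamma_{p,w}\in\bar E$. Suppose that for $0\le j\le J$ there are $\nu_j\in E[X]$ with*
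$$\deg\nu_j\le D+jd,\qquad \nu_j(p)=\sum_{w\in S_p}\gamma_{p,w}w^j\quad(p\in G).$$
*Then some bounded $A$ of degree at most $\kappa$ in $Y$ satisfies $A(p,Y)=\prod_{w\in S_p}(Y-w)$ for all but $B$ points of $G$.*

*Proof.* Let $k=\max_p|S_p|$. If $k=0$, take $A=1$. Otherwise consider the Hankel matrices $H_r=(\nu_{i+j+r})_{0\le i,j<k}$ for $r\le J-2k+2$. At $p\in G$,
$$H_r(p)=V\,\mathrm{diag}(\gamma_{p,w}w^r)\,V^{\mathsf T},\qquad V=(w^i)_{0\le i<k,\;w\in S_p}.$$
So $\Delta=\det H_0$ is nonzero at $p$ exactly when $|S_p|=k$. Let $G'$ be the set of these points. Since $\Delta\ne0$ and $\deg\Delta\le B$, it omits at most $B$ points of $G$.

Let $M=H_1H_0^{-1}$, and let $A$ be its characteristic polynomial over $E(X)$. For $p\in G'$ we have $M(p)=V\,\mathrm{diag}(w)\,V^{-1}$, so $A(p,Y)$ is as claimed. It remains to show that $A$ is bounded.

The entries of $\Delta H_{r+1}-(\Delta M)H_r$ are polynomials of degree at most $B+D+Jd<|G'|$, and they vanish on $G'$. So they are zero, and $M^r=H_rH_0^{-1}$. Thus $\Delta M^r$ has polynomial entries of degree at most $B+rd$.

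Choose $r$ to be a power of two with $\kappa B<r\le2\kappa B$. Admissibility allows this choice. In characteristic two, the coefficients of the characteristic polynomial of $M^r$ are the $A_i^r$. Hence $\Delta^iA_i^r$ is a polynomial of degree at most $i(B+rd)$.

A pole of $A_i$ would give $A_i^r$ a pole of order at least $r>iB$, which $\Delta^i$ cannot cancel. So $A_i$ is a polynomial. Its degree is at most $id+iB/r<id+1$. ∎

**Lemma 7 (Structure).** *Let $(\kappa,D)$ be admissible and $|G|\ge N/2$. Let $u$ be a generalized word on $G$ that satisfies (W2) and whose sets have size at most $\kappa$. Let $\gamma(p,w)$ be nonzero at every point of $u$. Suppose that for all $t$ and $0\le j\le J$, the function*
$$p\mapsto\sum_{w\in u_{t,p}}\gamma(p,w)\,\ell_t(p,w)^j$$
*agrees on $G$ with a polynomial in $E[X]$ of degree at most $D+jd$. Then there is a set $S$ of at most $\kappa$ computations such that $u=\sum_{z\in S}[z]$ on all but $N/40$ fibers of $G$.*

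*Proof.* Apply Lemma 6 to each table in its local coordinate, obtaining $A_t$ of degree $k_t$. Put
$$\tilde A_t=Z_t^{k_t}A_t\big(X,(Y-I_t)/Z_t\big).$$
This polynomial is monic in $E[X][Y]$. On a set $G'$ that omits at most $4nB\le N/40$ fibers of $G$, we have $\tilde A_t(p,Y)=\prod_{w\in u_{t,p}}(Y-w)$ for every $t$. In particular, $\tilde A_t$ has distinct roots in an algebraic closure of $E(X)$. Each root $\alpha$ has the property that $(\alpha-I_t)/Z_t$ is integral over $E[X]$.

*The tables of a constraint partition the roots of $A_0$.* Fix a nonempty constraint $\sigma$. Consider $\tilde A_0=A_0$ and the at most four polynomials $\tilde A_{(\sigma,\beta)}$. By (W2), at each $p\in G'$, each of these divides the product of the others.

Give $Y$ weight $d+3$. Then $\tilde A_t$ has weighted degree $k_t(d+3)$, so the remainder in each of these divisions has $X$-degree at most $4\kappa(d+3)\le 4B<|G'|$. The divisibilities therefore hold identically.

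Two tables $t\ne t'$ of $\sigma$ share no root. Otherwise $(I_t-I_{t'})/Z_t$ would be integral over $E[X]$, hence a polynomial, although its numerator is nonzero and has smaller degree than its denominator. This proves the partition.

*Each root is a computation.* Let $\alpha$ be a root of $A_0$. In each constraint it selects one allowed assignment $\beta$, and then $(\alpha-\theta_i\beta_i)/(X-s_i)$ is integral for each wire $i$ of that constraint. Since $\theta_i/(X-s_i)$ is not integral, different constraints agree on wire $i$. The selected assignments thus form a computation $z$.

Now $(\alpha-g_z)/(X-s_i)$ is integral for every $i$. By partial fractions, so is $(\alpha-g_z)/Z$, where $Z=\prod_{i=1}^n(X-s_i)$.

Let the minimal polynomial of $\alpha-g_z$ have degree $k$. It divides the bounded polynomial $A_0(X,Y+g_z)$, so its constant term has degree at most $kd$. By integrality, that term is divisible by $Z^k$, which has degree $kn>kd$. So the term is zero, and $\alpha=g_z$.

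Let $S$ be the set of computations obtained from the roots of $A_0$. The roots of $\tilde A_{(\sigma,\beta)}$ are exactly the $g_z$ with $z\in S$ and $z|_\sigma=\beta$. Specializing at $p\in G'$ proves the lemma. ∎

## 6 Decoding the Base Code

**Theorem 8.** *There is a deterministic polynomial-time algorithm that, given $v=u+e$ with $u\in W_0$ and $\mathrm{wt}(e)\le R$, outputs a bit $b_0$ and strings $c_i$ in the range of $\Phi$. For every $\mathsf{Dec}$ as in Theorem 5, they satisfy*
$$\mathrm{label}(u)=b_0\oplus\bigoplus_i\mathsf{Dec}(c_i).$$

The error may be very heavy on some fibers, and there it can imitate points outside $E$. The next lemma accounts for this. Call a subset of $\bar E$ *stable* if it is invariant under conjugation over $E$.

**Lemma 9.** *Let $T\subseteq E$ have power sums $\mu_j=\sum_{w\in T}w^j$. Let $\phi=\sum_i\phi_iY^i\in E[Y]$ be nonzero of degree at most $L$. Suppose $\sum_i\phi_i\mu_{i+j}=0$ for $0\le j\le J$. Then some stable set of roots of $\phi$ has power sums $\mu_0,\dots,\mu_J$.*

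*Proof.* If $\phi$ is constant, take the empty set. Otherwise the recurrence gives a linear functional $\Lambda$ on $\bar E[Y]/(\phi)$ with $\Lambda(Y^j)=\mu_j$ for $j\le J$. Since $\mu_{2j}=\mu_j^2$ and $J\ge2L$, we have $\Lambda(f^2)=\Lambda(f)^2$ for every $f$.

So $\Lambda$ vanishes on nilpotents, and $\Lambda(f)=\sum_w\gamma_wf(w)$, summed over the distinct roots of $\phi$. Taking $f$ to be the indicator of one root gives $\gamma_w=\gamma_w^2$. The roots with $\gamma_w=1$ have the required power sums. Any conjugate of this set has the same power sums, and so equals it by the Vandermonde determinant. ∎

*Proof of Theorem 8.* Call a fiber *light* if $e$ has at most $K$ points on it, over all tables. At least $9N/10$ fibers are light. We describe and justify the algorithm in four steps.

**Step 1: find a locator.** Solve a linear system over $E$ for a nonzero $\Gamma\in E[X,Y]$ with $\deg_X\Gamma\le D_0$ and $\deg_Y\Gamma\le L$, such that:

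- **(a)** For all $t$ and $0\le j\le J$, the function $p\mapsto\sum_{w\in v_{t,p}}\Gamma(p,w)\ell_t(p,w)^j$ on $P$ has degree at most $D_1+jd$.
- **(b)** $\Gamma$ vanishes at every point of every mismatch of $v$.

To see that a solution exists, write
$$\Gamma(X,I_t+Z_tY)=\sum_{i\le L}\Gamma_{t,i}(X)Y^i,\qquad \deg\Gamma_{t,i}\le D_0+3L.$$
Since $J+L\le2J$, this expansion shows that every word of $W$ satisfies (a) and (b) in place of $v$, for *every* $\Gamma$ of the stated degrees. The conditions for $v$ are therefore equivalent to the same conditions for $e$. They hold if $\Gamma$ vanishes at all points of $e$, and such a nonzero $\Gamma$ exists because $(D_0+1)(L+1)>R$.

Fix whichever solution the algorithm finds. It need not vanish on $e$. Let $P'$ be the set of fibers where $\Gamma(p,Y)$ is not the zero polynomial. It omits at most $D_0\le N/40$ fibers.

**Step 2: remove the located part.** Factor each $\Gamma(p,Y)$, for $p\in P'$, by Berlekamp's algorithm. Find a generalized word $e'$ on $P'$ such that:

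- each $e'_{t,p}$ is a stable set of roots of $\Gamma(p,Y)$;
- on $P'$, the word $v+e'$ satisfies (W2), and satisfies (W1) for $j\le J$.

This is a system of affine equations over $\mathbb F_2$, with one unknown for each table, fiber and distinct irreducible factor. Its coefficients are computed by Newton's identities.

**Claim.** *The system has a solution.*

*Proof.* Delete from $e$ all zeros of $\Gamma$, and restrict to the light fibers. By (b), the result satisfies (W2). By (a), it satisfies the hypothesis of Lemma 7 with weights $\Gamma$ and the pair $(K,D_1)$. So on more than $N/2$ fibers it equals a sum $f\in W$ of computations.

On those fibers, $e+f$ contains only zeros of $\Gamma$. The weighted sums in (a), taken for $e+f$, are polynomials of degree at most $D_1+Jd<N/2$. They therefore vanish on *every* fiber, including those that are not light.

For each $t$ and $p\in P'$, apply Lemma 9 to $(e+f)_{t,p}$ in the local coordinate, with $\phi=\sum_i\Gamma_{t,i}(p)Y^i$. We obtain a stable set $e'_{t,p}$ of roots of $\Gamma(p,Y)$. Because $\ell_t$ is affine and invertible in $w$, every polynomial in $w$ of degree at most $J$ has the same sum over $e'_{t,p}$ as over $(e+f)_{t,p}$.

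Since $v+e+f=u+f\in W$, the word $v+e'$ satisfies (W1) for $j\le J$. For the same reason, $\partial_\sigma(e')_p$ and $\partial_\sigma(v)_p$ have the same power sums up to $J$. Both consist of roots of $\Gamma(p,Y)$, the latter by (b), and there are at most $L\le J$ such roots. So the two sets are equal, which is (W2). ∎

**Step 3: identify what remains.** Let $e'$ be any solution, and put $v'=v+e'$. The generalized word $e+e'=u+v'$ satisfies (W2), and (W1) for $j\le J$, on $P'$. On light fibers its sets have size at most $K+L\le2L$.

Apply Lemma 7 to the light fibers of $P'$, with weights 1 and the pair $(2L,0)$. There is a set $S$ of at most $2L$ computations such that
$$v'=u+\sum_{z\in S}[z]\tag{2}$$
on at least $9N/10-N/40-N/40>4N/5$ fibers. The algorithm does not know $S$.

**Step 4: read off the ciphertexts.** Let $b_0$ be the majority of $|v'_{*,p}|\bmod2$ over $p\in P'$. By (1) and (2),
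$$b_0=\mathrm{label}(u)\oplus\bigoplus_{z\in S}z_1.$$
Let $\mathcal O$ be the set of strings that occur an odd number of times among the $c(z)$, for $z\in S$. Since $z_1=\mathsf{Dec}(c(z))$, it suffices to output $b_0$ and $\mathcal O$.

Define $T_p=\sum_{w\in v'_{0,p}}\{\pi(w)\}$ when $p\in P'$, $v'_{0,p}\subseteq E$, and this set has at most $2L$ elements. Otherwise let $T_p$ be empty. Since $\mathrm{name}(u)=0$, on every fiber where (2) holds we have
$$T_p=\sum_{c\in\mathcal O}\{h_c(p)\}.$$

Distinct polynomials of degree at most $d$ agree on at most $d$ points. So for $c\in\mathcal O$, we have $h_c(p)\in T_p$ on at least $4N/5-2Ld>N/2$ fibers. Any other polynomial of degree at most $d$ has this property on at most $N/5+2Ld<N/2$ fibers.

Given $M$ points, Sudan's algorithm [Sud97] lists in polynomial time all polynomials of degree at most $d$ that pass through more than $O(\sqrt{dM}+d)$ of them. Here $M\le2LN$, so that threshold is $o(N)$. The algorithm thus finds exactly the $h_c$ with $c\in\mathcal O$, and these determine $\mathcal O$. ∎

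## 7 Large Perturbations

We now prove Theorem 5. Pad base words with zeros to length $m_0=4nN|E|=O(n^{85})$.

**The encoding.** Let $\mathsf{In}$ be a Reed–Solomon code concatenated with the Hadamard code. It encodes $m_0$ bits linearly into $O(m_0^2/\varepsilon^2)$ bits, and its nonzero words have relative weight in $[1/2-\varepsilon,\,1/2]$.

Put $\delta=1/4-\varepsilon/2$. Distinct words of the form $\mathsf{In}(y)+a'\mathbf 1$ are at relative distance at least $2\delta$. They can be efficiently decoded from any error fraction below $\delta$, by trying both values of $a'$ with Forney's algorithm [For66].

Identify the base coordinates with distinct elements of a field $\mathbb K$ of size less than $2m_0$. Fix $\Omega\subset\mathbb K$ of density $\xi$, where
$$\frac4{\varepsilon^2R}\le\xi\le\frac8{\varepsilon^2R}.$$
A *block* is a pair $(\alpha,\beta)\in\mathbb K^2$. It *contains* coordinate $i$ if $\alpha i+\beta\in\Omega$. For a random block, these events are pairwise independent and have probability $\xi$.

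The linear map $\mathsf M(u)$ lists, for each block, the encoding under $\mathsf{In}$ of $u$ with all coordinates outside the block set to zero. Its length is $m=O_\varepsilon(n^{340})$. Define
$$C=\{\mathsf M(u)+\mathrm{label}(u)\mathbf 1:\ u\in W_0\},\qquad \mathsf{Noise}(a,\rho)=\mathsf M([z]),$$
where $z$ is the computation on input $(a,\rho)$.

**Light noise.** By (1), the fraction of blocks that meet $[z]$ is at most $2nN\xi\le160/(\varepsilon^2n)$. For large $n$, this is below $m^{-1/400}$.

**Simulation.** Let $u$ be uniform in $W_0$, and put $u'=u+[z]$. Then $u'$ is uniform among the words of $W$ whose name is the graph of $h_{c(z)}$. The perturbed sample equals
$$\mathsf M(u')+\big(\mathrm{label}(u')\oplus a\oplus b\big)\mathbf 1.$$
Given $c(z)$ and $a\oplus b$, $\mathsf{Sim}$ samples $u'$ by Gaussian elimination and outputs this word.

**Decoding.** Suppose the input is within $(1/4-\varepsilon)m$ of $\mathsf M(u)+a'\mathbf 1$, where $u\in W_0$ and $a'=\mathrm{label}(u)\oplus b$. Write $\mathrm{err}$ for the error fraction of a block, so that $\mathbb E[\mathrm{err}]\le\delta-\varepsilon/2$.

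Decode each block. If a codeword is found at relative distance $r<\delta$, the block votes with weight $\delta-r$ on $a'$ and on each coordinate it contains. Otherwise it abstains.

Count correct votes as positive and wrong votes as negative. Every vote is then at least $\delta-\mathrm{err}$. This is clear for a correct decoding or an abstention. For a wrong codeword, it follows from $r\ge2\delta-\mathrm{err}$.

Weighted majority therefore recovers $a'$. It also recovers $u_i$, unless the average of $\mathrm{err}$ over the blocks containing $i$ is at least $\mathbb E[\mathrm{err}]+\varepsilon/2$. Call such an $i$ *bad*.

The functions
$$\chi_i=\frac{\mathbb 1[\text{the block contains } i]-\xi}{\sqrt{\xi(1-\xi)}}$$
are orthonormal, and a bad $i$ has $\langle\mathrm{err},\chi_i\rangle\ge\sqrt\xi\,\varepsilon/2$. By Bessel's inequality, at most $4/(\xi\varepsilon^2)\le R$ coordinates are bad.

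$\mathsf{Reduce}$ applies Theorem 8 to the recovered word and adds $a'$ to the resulting bit. This proves Theorem 5. ∎

## 8 Cryptography and Linear Tasks

**Theorem 1 (Formal).** *The following are equivalent.*

1. *Public-key encryption exists.*
2. *For every $0<\varepsilon<1/4$, some efficient linear family is $(1/4-\varepsilon)$-robust and hard at weight $m^{1-1/400}$.*
3. *For some $\delta=\delta(\lambda)$, some efficient linear family is $\delta$-robust and hard at weight $\delta m$.*

*They remain equivalent if key generation may take unbounded time and the families need not be efficient.*

*Proof.* Clearly (2) implies (3).

For (3) ⇒ (1) we follow DNV's observation. The public key is the reduced echelon basis of $C$, and the secret key is $\mathsf R$. To encrypt $b$, sample $x\gets D_b$ and output $\mathsf P^{D_0,D_1}(x)$. Robustness gives correctness. A learner can recover the public key from samples, so hardness gives security.

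For (1) ⇒ (2), sample $(pk,sk)$. Apply Theorem 5, with $\varepsilon/2$, to $\Phi(a,\rho)=\mathsf{Enc}(pk,a;\rho)$, padded to a fixed size of at least $\lambda+|pk|$. The classifier runs $\mathsf{Reduce}$ and decrypts its list with $sk$. The attacker adds $\mathsf{Noise}(a,\rho)$ for uniform $a$ and $\rho$.

The attacker must learn $pk$ from samples. For each bit of $pk$, take the direct sum of $C$ with $\{00,11\}$ if the bit is 0, and with $\mathbb F_2^2$ if it is 1. Then $\lambda$ samples reveal $pk$ except with negligible probability. Both small codes contain $11$, so the new coordinates are independent of the label. The classifier ignores them. There are $o(m)$ of them, so the radius remains at least $(1/4-\varepsilon)m$.

By the simulation property, the learner's samples and the perturbed challenge can be generated from
$$\big(pk,\ \mathsf{Enc}(pk,a;\rho),\ a\oplus b\big).$$
The last bit is uniform and independent of $(pk,a,\rho)$. So predicting $b$ with non-negligible advantage would predict $a$ from its encryption.

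None of these reductions runs key generation, so the proof also covers the unbounded case. ∎

**Theorem 2 (Formal).** *Suppose one-way functions secure against polynomial-size circuits exist, and fix $0<\varepsilon<1/4$.*

1. *There are linear tasks with a classifier that is correct up to radius $(1/4-\varepsilon)m$, and a polynomial-size attacker of weight $m^{1-1/400}$ that holds every polynomial-size classifier to accuracy $1/2+\mathrm{negl}(\lambda)$.*
2. *Some efficient linear family is $(1/4-\varepsilon)$-robust and hard at weight $m^{1-1/400}$, provided that the attacker also receives a secret from the sampler.*

*Proof.* We use pseudorandom generators [HILL99] and pseudorandom functions [GGM86].

For (1), let $G$ stretch $\lambda$ bits to $3\lambda$ bits. Fix a string $s$ that is not the sum of two outputs of $G$. All but a $2^{-\lambda}$ fraction of strings qualify. Compile Naor's commitment [Nao91],
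$$\Phi(a,\rho)=G(\rho)+as.$$
Its output determines $a$, so a function $\mathsf{Dec}$ exists and gives the robust classifier. Its output hides $a$ from polynomial-size circuits, including those that depend on $s$. The simulation property then gives hardness.

For (2), let $f_k$ be a one-bit pseudorandom function on $\lambda$-bit inputs. Let $\mathit{com}$ be a bitwise commitment to $k$, as above with a random $s$, and let $o$ be its opening. Compile
$$\Phi(a;k',o',r)=\begin{cases}(0,\ r,\ f_{k'}(r)\oplus a)&\text{if }(k',o')\text{ opens }\mathit{com},\\(1,\ r,\ a)&\text{otherwise.}\end{cases}$$
By binding, the key $k$ decrypts every output, which gives an efficient robust classifier. The attacker uses the true $(k,o)$ with uniform $a$ and $r$.

The learner's experiment can be simulated from $(s,\mathit{com},r,f_k(r)\oplus a,a\oplus b)$. Replace $\mathit{com}$ by a commitment to an independent key, and then replace $f_k(r)$ by a random bit. Both changes are computationally undetectable, and the resulting tuple is independent of $b$. ∎

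## 9 Public Attackers Need More Than a Random Oracle

Let $H$ be a uniformly random Boolean function on a finite domain.

**Theorem 3 (Formal).** *Let $(pk,sk)$ be an $S$-bit string that depends arbitrarily on $H$. Let $\mathsf{Enc}$ and $\mathsf{Dec}$ each make at most $T$ queries, and suppose they transmit a uniform bit correctly with probability $1-\gamma$. For every $0<\eta<1$, there is a computationally unbounded algorithm that, given $pk$, makes $\mathrm{poly}(S,T,1/\eta)$ queries and decrypts correctly with probability at least $1-\gamma-4\eta$.*

A random oracle yields one-way and collision-resistant functions against all algorithms that make polynomially many queries. So the theorem rules out fully black-box constructions from either primitive.

**Lemma 10.** *An algorithm receives at most $S$ bits of advice $Z$ about $H$. It makes some preliminary queries, and then runs $t\ge S/\eta^2$ rounds of queries. Stop it after a uniformly random round. Its view changes by at most $\eta$ in statistical distance if the new queries in that last round are answered by fresh random bits.*

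*Proof.* Compare the whole execution with one that uses an oracle independent of $Z$. By data processing, the KL divergence is at most $I(Z;H)\le S\ln2$. In the second execution, all new answers are uniform. By the chain rule, the expected conditional divergence of a random round is at most $(S\ln 2)/t$. Apply Pinsker's and Jensen's inequalities. ∎

*Proof of Theorem 3.* A *trial* encrypts a uniform bit and decrypts the result. Put $t=\lceil S/\eta^2\rceil$ and $\vartheta=\eta/(2Tt)$.

For fixed $(H,pk)$, call a point *heavy* if encrypting a uniform bit queries it with probability at least $\vartheta$. There are at most $T/\vartheta$ heavy points. The attacker first runs $\lceil\vartheta^{-1}\ln(T/(\vartheta\eta))\rceil$ encryptions. Except with probability $\eta$, these query every heavy point.

It then performs rounds of the following form.

1. Sample $(sk',H')$ from the conditional distribution of $(sk,H)$ given the view so far.
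2. Simulate a uniform number in $\{0,\dots,t-1\}$ of trials with $(sk',H')$. Let $Q$ be the set of points queried in them that the attacker has never sent to $H$. Then $|Q|\le2Tt$.
3. Run a test trial. Encryption uses $H$. Decryption uses $sk'$, with answers from $H'$ on $Q$ and from $H$ elsewhere.

In a uniformly random round among the first $t$, the attacker uses the challenge ciphertext as the test, outputs its decryption, and stops.

Consider four ways of answering the queries in that last test.

- **I.** As in the attack.
- **II.** As in I, with new queries to $H$ answered by fresh random bits.
- **III.** As in II, but encryption also uses $H'$ on $Q$.
- **IV.** Both algorithms use $H'$ everywhere.

Lemma 10 with advice $pk$ shows that I and II are $\eta$-close. Experiments II and III are identical until encryption queries $Q$.

The earlier view together with $(sk',H')$ has the same distribution as that view together with $(sk,H)$. So we may apply Lemma 10 with advice $(pk,sk')$ and oracle $H'$. The attacker's earlier work is the preliminary phase, and the simulated trials followed by the test are the rounds. This shows that III and IV are $\eta$-close.

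The same equality of distributions shows that IV is an honest trial, so it succeeds with probability $1-\gamma$. It also shows that, except with probability $\eta$, no point of $Q$ is heavy for $(H',pk)$. Hence encryption in IV queries $Q$ with probability at most $\eta+2Tt\vartheta=2\eta$.

The event that decryption succeeds and encryption avoids $Q$ thus has probability at least $1-\gamma-2\eta$ in IV, and at least $1-\gamma-4\eta$ in I. ∎

**Open questions.**

1. Can the attacker in Theorem 1 use independent bit flips?
2. Can its weight be lowered to $m^{\varepsilon}$ while decoding stays efficient?
3. Do injective trapdoor functions give a version in which $C$ has linear minimum distance and the entire error is recovered?
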